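# Local Linearity Has a Price: Lower Bounds for Reinforcement Learning in Locally Linearizable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Locally Linearizable MDP is described by a separate $d$-dimensional linear model on each of $N$ regions. Over $K$ episodes of horizon $H$, the algorithm CINDERELLA has regret $\widetilde O(HNd\sqrt K+H\sqrt d\,\mathcal IK)$ on this class, where $\mathcal I$ is the inherent Bellman error. For bandits and for state aggregation the first term grows only as $\sqrt N$, so the factor $N$ looks like an artifact of a covering argument. We prove that it is not.

Already for $H=2$, every algorithm must either pay $N\sqrt K$ or amplify $\mathcal I$ by $\widetilde\Omega(d)$. Longer horizons give a hierarchy: for fixed $m<H$, amplification below $\widetilde\Omega(d^{(m+1)/2})$ costs $N^{1/2+1/(2m)}\sqrt K$. An upper bound shows that, at fixed horizon, $\widetilde\Theta(d^{H/2})$ is exactly the amplification at which $\sqrt N$ becomes possible. Finally, even for $\mathcal I=0$, regret $\mathrm{poly}(d,H,\log NK)\sqrt{NK}$ is impossible: the overhead is at least $2^{\Omega(\sqrt{\log N\log d})}$.

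## 1 Introduction

In reinforcement learning (RL), the value of an action is regressed on estimated values of the next state. These targets depend on the data, so regret analyses usually take a union bound over all candidate value functions. In tabular Markov decision processes (MDPs), the cost of this step can be removed from the leading term (Azar et al., 2017). With $N$ aggregated states, Q-learning likewise attains the bandit order $\sqrt{NK}$, with a misspecification term free of $N$ (Dong et al., 2019).

Maran et al. (2024) introduced *Locally Linearizable MDPs*, in which each of $N$ regions carries a linear model instead of a constant. Their algorithm CINDERELLA keeps the misspecification term free of $N$, which is what makes it useful on fine partitions. Its estimation term, however, is linear in $N$, because a next state may fall in any region and the union bound must cover all $N$ parameters at once. They identify this covering argument as the source of the gap between their bounds and those for bandits. They also object to an earlier analysis that covered one region at a time (their Appendices E and F).

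This raises the question of whether any algorithm on their class can have both a $\sqrt N$ estimation term and the misspecification term of CINDERELLA.

**Our contributions.** The answer is no. (i) With two steps, the factor $N$ is necessary for the misspecification term of CINDERELLA. (ii) Each further step adds a level to a trade-off between the two terms. (iii) The bandit order is out of reach even without misspecification. (iv) A simple algorithm shows that the last threshold of the trade-off is sharp, which settles the case $H=2$.

## 2 Background and set-up

**Markov decision processes.** An MDP has state-action space $\mathcal Z=\mathcal S\times\mathcal A$, horizon $H$, mean rewards $r_h$ and transition kernels $P_h$. Its Bellman optimality operator is
$$\mathcal T_hf(z)=r_h(z)+\mathbb E_{s'\sim P_h(\cdot|z)}\max_af(s',a),\qquad \mathcal T_Hf=r_H.$$
Maxima over actions are assumed to be attained. Following Maran et al. (2024), reward noise is 1-subgaussian and $0\le Q_h^\pi\le1$ for every policy $\pi$. The regret is $R_K=\sum_{k\le K}(V_1^\star-V_1^{\pi_k})(s_1^k)$.

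**Locally Linearizable MDPs.** A *representation* consists of features $\phi_h:\mathcal Z\to\mathbb R^d$, region maps $\rho_h:\mathcal Z\to[N]$, and arbitrary compact sets $\mathcal B_{h,n}\subset\mathbb R^d$. We normalize so that $\|\phi_h\|\le2$ and $\|\theta\|\le2\sqrt d$ on $\mathcal B_{h,n}$. For $\boldsymbol\theta\in\mathcal B_h=\prod_n\mathcal B_{h,n}$, write $Q_h[\boldsymbol\theta](z)=\phi_h(z)^\top\theta_{\rho_h(z)}$.

**Definition 1** (Maran et al., 2024). An MDP with a representation is *$\mathcal I$-Locally Linearizable* if
$$\max_h\sup_{\boldsymbol\theta\in\mathcal B_{h+1}}\inf_{\boldsymbol\theta'\in\mathcal B_h}\|Q_h[\boldsymbol\theta']-\mathcal T_hQ_{h+1}[\boldsymbol\theta]\|_\infty\le\mathcal I.$$

**Attainable guarantees.** We call $(A,B)$ *attainable* for $(N,d,H)$ if some algorithm, given the representation, $K$ and $\mathcal I$, satisfies
$$\mathbb ER_K\le A\sqrt K+B\,\mathcal IK\tag{1}$$
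on every $\mathcal I$-Locally Linearizable MDP, for all $K$ and $\mathcal I$. The coefficients may contain powers of $\log K$. Our lower bounds use only $K\le N^2$, and in them $A$ and $B$ are evaluated at $K=N^2$. The guarantee for CINDERELLA (Maran et al., 2024, Section 3.1) is $A=\widetilde O(HNd)$ and $B=\widetilde O(H\sqrt d)$.

## 3 Lower bounds for Locally Linearizable MDPs

Throughout the lower bounds, $N$ exceeds an absolute constant and $\log$ has base 2. Put $\Gamma=\sqrt d/(300\log^2N)$, and assume
$$2\le H\le\log N,\qquad d\le N,\qquad \Gamma\ge32H^2.\tag{2}$$
The last condition holds whenever $d\ge\log^{10}N$.

**Definition 2.** Consider a family of finite MDPs sharing one representation and one initial state. It is *hard up to $K_0$* if, for every algorithm and every $K\le K_0$, some member has $\mathbb ER_K\ge K/16$.

**Theorem 1.** *Assume (2) with $H=2$. There is a family with $\mathcal I\le4\Gamma^{-2}$ that is hard up to $N^2/16$. All its sets $\mathcal B_{h,n}$ are the Euclidean ball of radius 2 about the origin.*

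On this family $\sqrt d\,\mathcal I=\widetilde O(d^{-1/2})$, so the guarantee of CINDERELLA gives small average regret once $K\gg N^2d^2$. No algorithm gets there in $o(N^2)$ episodes, although the model has only $2Nd$ parameters.

**Theorem 2.** *Assume (2) and let $L=\lfloor N^{1/(H-1)}\rfloor$. There are families with*

*(a) $\mathcal I\le\Gamma^{-H}$, hard up to $NL/(8H)$;*

*(b) $\mathcal I=0$, hard up to $N\min\{L/(8H),\,\Gamma^{H-1}\}$.*

*In both, $\mathcal B_{h,n}=\{1\}\times\{w\in\mathbb R^{d-1}:\|w\|\le1/4\}$, so each local model is linear with a known offset.*

**Idea of the construction.** Take $H=2$. Each region of the last step hides an action worth about $\Gamma\mathcal I$. That action is available only if a secret *label* appears in the *menu* displayed by the state.

At the first step, one of the $N$ regions hides an action worth $\Gamma^2\mathcal I$. Linearity forces the other actions of this region to be worth up to $\Gamma\mathcal I$. They earn this by sometimes adding a valuable label to a menu of random decoys.

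For any fixed parameter the decoys are worth little, so the Bellman error stays small. Yet they conceal a label until it has been added many times. With $N$ labels available, the special region can be visited about $N$ times without standing out, and there are $N$ candidate regions.

With more steps, each layer of hidden actions supports an earlier layer that is $K/N$ times smaller and $\Gamma$ times more valuable. The proofs are in Appendices B and C.

**Corollary 3.** *Let $\log^{10}N\le d\le N$, and let $(A,B)$ be attainable for $(N,d,H)$.*

*(i) For every integer $m$ with $2\le m+1\le\min\{H,\log N\}$,*
$$B\le\frac{\Gamma^{m+1}}{128}\quad\Longrightarrow\quad A\ge\frac{N^{\frac12+\frac1{2m}}}{256\sqrt m}.$$

*(ii) If $H\ge\sqrt{\log N}$, then $A\ge\sqrt N\,2^{c\sqrt{\log N\log d}}$ for an absolute constant $c>0$, whatever $B$ is.*

*Proof.* Steps with zero reward and zero features can be appended to any MDP, so we may use families of horizon $m+1\le H$.

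(i) Apply Theorem 2(a), or Theorem 1 if $m=1$, with $K=\lfloor NL/(8m+8)\rfloor\ge N^{1+1/m}/(64m)$. Then (1) gives $K/16\le A\sqrt K+K/32$.

(ii) Here $d^{1/4}\le\Gamma\le N$. Let $\sigma=\sqrt{\log N\log\Gamma}$ and $m=\lceil\sqrt{\log N/\log\Gamma}\,\rceil$. Then $\Gamma^m\ge2^\sigma$, $N^{1/m}\ge2^{\sigma/2}$ and $m+1\le\sqrt{\log N}$. Theorem 2(b) therefore applies with $K=\lceil N2^{\sigma/3}\rceil$, and gives $A\ge\sqrt K/16$. ∎

For $d=\lceil\log^{10}N\rceil$ and $H=\lceil\sqrt{\log N}\,\rceil$, the overhead in (ii) exceeds every polynomial in $d$, $H$ and $\log NK$.

## 4 From lower bounds to a sharp threshold

The covering argument can be avoided by freezing each regression target when it is observed and recording its uncertainty.

**Algorithm.** Let $\iota=\log(2NHK)$ and let $C_0$ be a large constant. Write $z_h^i$, $r_h^i$ and $\phi_h^i$ for the pair, reward and feature at step $h$ of episode $i$. Before episode $k$, consider step $h$ and region $n$, and let $T=\{i<k:\rho_h(z_h^i)=n\}$. Set
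$$\Lambda=I+\sum_{i\in T}\phi_h^i\phi_h^{i\top},\qquad \widehat\theta=\Lambda^{-1}\sum_{i\in T}\phi_h^i(r_h^i+U_{h+1}^i),$$
$$b=C_0\sqrt{d\iota}+H\mathcal I\sqrt{|T|}+\Big(\sum_{i\in T}(e_{h+1}^i)^2\Big)^{1/2}.$$
On that region define $\Delta_h^k=H\mathcal I+b\|\phi_h\|_{\Lambda^{-1}}$ and $\overline Q_h^k=\phi_h^\top\widehat\theta+\Delta_h^k$. Act greedily for $\overline Q_h^k$, and store
$$U_h^k=\min\{1,\overline Q_h^k(z_h^k)\},\qquad e_h^k=\min\{1,2\Delta_h^k(z_h^k)\},\qquad U_{H+1}^k=e_{H+1}^k=0.$$

**Theorem 4.** *On every $\mathcal I$-Locally Linearizable MDP, this algorithm satisfies, for an absolute constant $C$,*
$$\mathbb ER_K\le(Cd\iota)^{H/2}\big(\sqrt{Nd\iota K}+\mathcal IK\big).$$

The proof is in Appendix D. At fixed $H\ge2$, Corollary 3(i) with $m=H-1$ shows that this $B=\widetilde O(d^{H/2})$ cannot be lowered by more than logarithmic factors without raising the exponent of $N$.

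For $H=2$ and $d=N^{o(1)}$, the best exponent is now known on both sides of the threshold. Up to logarithmic factors in $B$, it equals $1$ for $\sqrt d\lesssim B\ll d$ and $1/2$ for $B\gtrsim d$.

## 5 Comparison with related works

| Result | Coefficient $A$ of $\sqrt K$ | Coefficient $B$ of $\mathcal IK$ |
|---|---|---|
| ELEANOR on stacked features (Zanette et al., 2020) | $Nd$ | $\sqrt{Nd}$ |
| CINDERELLA (Maran et al., 2024) | $Nd$ | $\sqrt d$ |
| **Theorem 4** | $d^{(H+1)/2}\sqrt N$ | $d^{H/2}$ |
| **Theorem 1** | at least $N$ | unless at least $d$ |
| **Theorem 2(a)**, $1\le m<H$ | at least $N^{1/2+1/(2m)}$ | unless at least $d^{(m+1)/2}$ |

*Table 1: Bounds at fixed horizon, omitting logarithmic factors.*

Zanette et al. (2020) prove that the order $d\sqrt K+\sqrt d\,\mathcal IK$ is optimal for one region, by embedding linear bandits. Bandit instances cannot give our results, since Theorem 4 with $H=1$ attains $d\sqrt{NK}+\sqrt d\,\mathcal IK$ up to logarithms. We know of no earlier lower bound for this class whose dependence on $N$ exceeds the bandit one. Hu and Simchi-Levi (2026) determine the minimax regret for Sobolev kernel MDPs and improve on CINDERELLA there. They use a shared norm constraint and bounded transition densities, neither of which Definition 1 provides.

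**Borrowed ideas.** Hiding an action among nearly orthogonal features is due to Du et al. (2020); see also Lattimore et al. (2020). Damping the signal after each wrong action comes from Weisz et al. (2021) and Wang et al. (2021), whose instances make only $Q^\star$ linear. Foster et al. (2022) plant random structure in transitions and compare the resulting mixture with a null model, in offline RL without Bellman completeness. Our use of polynomial evaluations is the secret sharing of Shamir (1979). Theorem 4 is a routine least-squares analysis, included to locate the threshold.

**Comparison with our work.** We need the backup of *every* function in the class to be locally linear. For one region, that requirement rules out compounding errors, by the ELEANOR bound. The new ingredients that allow compounding across many regions are the decoy menus, the hierarchy of secrets, and a rare corrective transition that makes the Bellman error exactly zero.

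## 6 Conclusion

The dependence of CINDERELLA on $N$ is optimal among guarantees (1) with its misspecification term. Covering one region at a time in its analysis would give $A=\widetilde O(Hd\sqrt N)$ with $B=\widetilde O(H\sqrt d)$, which no algorithm attains.

Our lower bounds concern the time needed to leave the linear-regret regime. They do not exclude a leading term $\sqrt{NK}$ for $K\gg N^2$. They also require $d$ to grow polylogarithmically with $N$, so they say nothing about smooth MDPs of fixed dimension and order. We leave open the tightness of the intermediate exponents and of Corollary 3(ii), as well as the case $\mathcal I=0$ with balls centered at the origin.

## A Table of notation

| Symbol | Value | Role |
|---|---|---|
| $\gamma$ | $1/\Gamma\le1/(32H^2)$ | overlap bound and damping factor |
| $\tau$ | $1/(16H)$ | fee for acting |
| $\ell,\ \kappa$ | $\lceil3\log N\rceil,\ 3\ell^2$ | safe uses of a label; label length |
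| $p$ | a prime in $[\sqrt d/3,\sqrt{d-1}]$ | field size (Bertrand's postulate) |
| $\Sigma,\ q$ | $\mathbb F_p^\kappa,\ p^\kappa$ | labels and their number |
| $\varepsilon,\ \eta$ | $N^{-8},\ 2N^{-4}$ | decoy density; correction rate |
| $G_h$ | $L^{h-1}$ for $h<H$; $G_H=N$ | number of groups of regions |
| $J_h$ | $\lfloor N/G_h\rfloor$ | regions per group |

These choices give
$$2^{-\ell}\le N^{-3},\quad q\varepsilon^\ell\ge N^\ell,\quad p^{\kappa-\ell}\ge N^\ell,\quad G_{h+1}\ge LG_h,\quad J_h\ge\frac N{2G_h},\quad J_H=1.$$
We write $D_t$ for a fresh random subset of $\Sigma$ that contains each label independently with probability $t$.

## B The hard families

### B.1 Two tools

For $(x,y)\in\Sigma^2$, let $f_{x,y}(X)=\sum_{i=0}^{\kappa-1}(y_iX^i+x_iX^{\kappa+i})$. Let $v_{x,y}\in\mathbb R^{p^2}\subseteq\mathbb R^{d-1}$ be $p^{-1/2}$ times the indicator of its graph. This is a unit vector, and
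$$\langle v_{x,y},v_{x',y'}\rangle=\Pr_{\chi\in\mathbb F_p}[f_{x,y}(\chi)=f_{x',y'}(\chi)].\tag{3}$$
For distinct pairs, (3) lies in $[0,2\kappa/p]\subseteq[0,\gamma]$, because $\ell\le4\log N$. The vector $\mathbf e=p^{-1/2}(1,\dots,1)\in\mathbb R^{p^2}$ has norm $\sqrt p$ and satisfies $\langle v_{x,y},\mathbf e\rangle=1$.

**Lemma 5.** *There are probability measures $\mu^+,\mu^-$ on $[0,1]$ such that*
$$\psi(\varepsilon)=\eta\int\psi\,d\mu^+-\eta\int\psi\,d\mu^-$$
*for every real polynomial $\psi$ of degree at most $N^2$ with $\psi(0)=0$.*

*Proof.* The Markov brothers' inequality states that $\|\psi'\|_\infty\le2(\deg\psi)^2\|\psi\|_\infty$ on $[0,1]$. Hence $|\psi(\varepsilon)|\le\eta\|\psi\|_\infty$. By the Hahn–Banach and Riesz theorems, evaluation at $\varepsilon$ is represented on these polynomials by a signed measure of total variation at most $\eta$. Add mass at $0$ to its positive and negative parts until each has mass $\eta$, then normalize. ∎

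### B.2 Construction

**Representation.** A state at step $h$ is a triple $(\lambda,g,D)$, with *scale* $\lambda\in\{1,\gamma,\dots,\gamma^{h-1}\}$, *group* $g\in[G_h]$ and *menu* $D\subseteq\Sigma$. The initial state is $(1,1,\Sigma)$. An action is either *pass* or a triple $(j,x,y)\in[J_h]\times\Sigma^2$. To obtain step-independent spaces, treat a state or action that is illegal at step $h$ as a copy of a fixed legal one.

A state-action pair belongs to region $(g,j)$, with $j=1$ for pass, so there are at most $N$ regions. The pair is *active* if the action is not pass and $x\in D$. Its feature is
$$\phi_h=(\tfrac12-\tau\lambda,\ \lambda v_{x,y})\ \text{ if active},\qquad \phi_h=(\tfrac12,\ 0)\ \text{ otherwise}.$$
The parameter sets are those of Theorem 2.

**Keys.** A member of the family is specified by one *key* $(j_{h,g},x_{h,g},y_{h,g})\in[J_h]\times\Sigma^2$ for each step and group. Write $v^\star_{h,g}=v_{x_{h,g},y_{h,g}}$. The *overlap* of an active pair is
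$$c=\mathbf 1\{j=j_{h,g}\}\langle v_{x,y},v_{h,g}^\star\rangle.$$
An active pair whose action is the key is a *hit* and has $c=1$. Every other active pair has $c\in[0,\gamma]$.

**Transitions.** The next group $g'$ is uniform on $[G_{h+1}]$, independently of everything else. An inactive pair moves to $(\lambda,g',\emptyset)$. With probability $1/(1+\eta)$, an active pair makes the *main move*:

- A hit moves to $(\lambda,g',D_\varepsilon\cup\{x_{h+1,g'}\})$.
- Any other active pair raises an unobserved *flag* with probability $c/\gamma$. It moves to $(\gamma\lambda,g',D_\varepsilon\cup\{x_{h+1,g'}\})$ if the flag is raised, and to $(\gamma\lambda,g',D_\varepsilon)$ otherwise.

With the remaining probability, an active pair makes a *correction* and moves to $(\lambda,g',D_t)$. Here $t\sim\mu^-$ after a hit, and $t\sim\gamma\mu^-+(1-\gamma)\mu^+$ otherwise.

**Rewards.** Before step $H$, active pairs earn $-\tau\lambda$ and inactive pairs earn $0$. At step $H$, inactive pairs earn $\frac12$ and active pairs earn $\frac12-\tau\lambda+\xi/4$, with $\xi\sim\mathrm{Bernoulli}(\lambda c)$. This defines family (b). Family (a) differs only in that $\xi=0$ whenever $\lambda=\gamma^{H-1}$ and the pair is not a hit.

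In both families $Q_h^\pi\in[7/16,3/4]$, so the normalizations of Section 2 hold.

### B.3 Inherent Bellman error

**Lemma 6.** *Family (b) has $\mathcal I=0$, and family (a) has $\mathcal I\le\gamma^H/4$.*

*Proof.* At step $H$, the parameters $(1,v_{H,g}^\star/4)$ reproduce the mean reward of (b) exactly, and that of (a) within $\gamma^H/4$.

Let $h<H$, and fix any parameters $(1,w_{g,j})$ for step $h+1$. Since pass is always available, the induced value of $(\lambda,g,D)$ is $\frac12+\lambda F(g,D)$, where
$$F(g,D)=\max_{x\in D,\,j,\,y}\big(\langle v_{x,y},w_{g,j}\rangle-\tau\big)_+\in[0,\tfrac14-\tau],\qquad F(g,\emptyset)=0.$$

Suppose that $n$ of the vectors $v_{x,y}$ have inner product above $\tau$ with a given $w_{g,j}$. Cauchy–Schwarz applied to their sum gives $n^2\tau^2\le(n+n^2\gamma)/16$, so $n\le32H^2$. Thus $F(g,\cdot)$ depends on the membership of at most $32H^2N\le N^2$ labels. It follows that $\psi(t)=\mathbb EF(g',D_t)$ is a polynomial of degree at most $N^2$ with $\psi(0)=0$.

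Define
$$\alpha^\pm=\eta\int\psi\,d\mu^\pm\in[0,\eta/4],\qquad \beta=\mathbb EF(g',D_\varepsilon\cup\{x_{h+1,g'}\})-\psi(\varepsilon)\in[0,\tfrac14-\tau].$$
Lemma 5 gives $\psi(\varepsilon)=\alpha^+-\alpha^-$. For an active pair with next state $(\lambda',g',D')$,
$$\frac{1+\eta}{\lambda}\,\mathbb E[\lambda'F(g',D')]=\begin{cases}\psi(\varepsilon)+\beta+\alpha^-&\text{for a hit},\\ \gamma\psi(\varepsilon)+c\beta+\gamma\alpha^-+(1-\gamma)\alpha^+&\text{otherwise}.\end{cases}$$
Both expressions equal $\alpha^++c\beta$. The backup is therefore $\frac12$ on inactive pairs and $\frac12-\tau\lambda+\lambda\langle v_{x,y},w'_{g,j}\rangle$ on active pairs, where
$$w'_{g,j}=\frac{\alpha^+\mathbf e+\beta\,\mathbf 1\{j=j_{h,g}\}\,v^\star_{h,g}}{1+\eta}.$$
These parameters are admissible, since $\|w'_{g,j}\|\le\eta\sqrt p/4+\frac14-\tau\le\frac14$. ∎

## C Regret lower bounds

### C.1 The keys stay hidden

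We use the following union bound twice. Suppose each of $n$ trials succeeds with conditional probability at most $1/n$, given the earlier trials. Then
$$\Pr[\text{more than }\ell\text{ successes}]\le\binom n{\ell+1}n^{-\ell-1}\le2^{-\ell}\le N^{-3}.\tag{4}$$

**Lemma 7.** *Draw all keys independently and uniformly. Let $K\le NL/(8H)$, and in family (b) let also $K\le N\Gamma^{H-1}$. For every algorithm, the probability of a hit within $K$ episodes is at most $1/2$.*

*Proof.* By conditioning on its random seed, we may assume the algorithm is deterministic. Note that $KH\le N^2/8$.

**Step 1: what the rewards reveal.** Draw independent uniform points $\chi_{g,i}\in\mathbb F_p$ in advance. By (3) and $J_H=1$, the variable $\xi$ of family (b) can be generated as follows. A *leak* occurs with probability $\lambda$. Without a leak, $\xi=0$. At the $i$-th leak in group $g$,
$$\xi=\mathbf 1\{f_{x,y}(\chi_{g,i})=f_{x_{H,g},y_{H,g}}(\chi_{g,i})\}.$$

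Let $W$ list the points $\chi_{g,i}$ and the values $f_{x_{H,g},y_{H,g}}(\chi_{g,i})$, for $g\le N$ and $i\le\ell$. For any fixed $x$, the map from $y$ to the values of $f_{x,y}$ at up to $\ell\le\kappa$ distinct points is an affine surjection. This has two consequences:

- $W$ is independent of the labels $(x_{H,g})_g$.
- Given $W$ and these labels, each $y_{H,g}$ is uniform on at least $p^{\kappa-\ell}$ values.

**Step 2: a simplified process.** Let $\mathbb P_H$ be the law of the interaction after three changes:

- Active pairs always make the main move.
- A hit before step $H$ is processed as a non-hit with $c=0$, although we still count it as a hit.
- In family (b), $\xi=0$ at every leak after the first $\ell$ in a group. In family (a), $\xi=0$ always.

In this process every active pair at step $H$ has scale $\gamma^{H-1}$.

Run the true and simplified processes on the same randomness. They coincide unless a correction is drawn, or the simplified process has a hit or more than $\ell$ leaks in some group. A correction has probability at most $KH\eta\le N^{-2}$. In family (b), each episode of the simplified process leaks in a given group with conditional probability at most $\gamma^{H-1}/N\le1/K$. By (4), some group exceeds $\ell$ leaks with probability at most $N^{-2}$.

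Let $\mathcal E_h$ be the event that some episode has a hit at a step at most $h$. We have shown that
$$\Pr[\text{hit}]\le\mathbb P_H(\mathcal E_H)+2N^{-2}.\tag{5}$$

**Step 3: hybrids.** For $h<H$, define $\mathbb P_h$ like $\mathbb P_H$, except that flags drawn at steps $h,\dots,H-1$ add no label to the next menu.

Under $\mathbb P_h$ with $h<H$, the observed history is independent of $(j_{h,g},y_{h,g})_g$. Under $\mathbb P_H$, it depends on $(y_{H,g})_g$ only through $W$. In either case,
$$\mathbb P_h(\text{some hit at step }h)\le Kp^{\ell-\kappa}\le N^{-2}.\tag{6}$$

**Step 4: consecutive hybrids are close.** Fix $h<H$. Let $\omega$ consist of the keys of steps $1,\dots,h$, the list $W$, the flags of step $h$, and the observed history. It determines $\mathcal E_h$.

The laws of $\omega$ under $\mathbb P_{h+1}$ and $\mathbb P_h$ differ only in the menus shown just after a raised flag at step $h$. Let $D^{g,1},\dots,D^{g,n_g}$ be those menus in group $g\in[G_{h+1}]$, and set
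$$Z_{g,n}=\frac{|D^{g,1}\cap\dots\cap D^{g,n}|}{q\varepsilon^n},\qquad Z_{g,0}=1.$$

The law of $D_\varepsilon\cup\{x\}$ has density $D\mapsto\mathbf 1\{x\in D\}/\varepsilon$ with respect to the law of $D_\varepsilon$. The labels $x_{h+1,g}$ are independent and uniform, even given $W$ and the earlier keys; for $h+1=H$ this is Step 1. No other later key affects $\omega$ except through $W$. Averaging over the labels gives
$$\frac{d\mathbb P_{h+1}}{d\mathbb P_h}(\omega)=\prod_g\frac1q\sum_{x\in\Sigma}\prod_{i\le n_g}\frac{\mathbf 1\{x\in D^{g,i}\}}\varepsilon=\prod_gZ_{g,n_g}.$$

Under $\mathbb P_h$, the menus $D^{g,i}$ can be drawn in advance, for all $i\ge1$, as independent copies of $D_\varepsilon$. Then $q\varepsilon^nZ_{g,n}$ is $\mathrm{Binomial}(q,\varepsilon^n)$. Hence
$$\mathbb E|Z_{g,n}-1|\le(q\varepsilon^n)^{-1/2}\le N^{-\ell/2}\qquad(n\le\ell).$$
For nonnegative numbers $z_g$ we have $(1-\prod_gz_g)_+\le\sum_g(1-z_g)_+$. So the total variation distance between the two laws of $\omega$ is
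$$\mathbb E_{\mathbb P_h}\Big(1-\prod_gZ_{g,n_g}\Big)_+\le\mathbb P_h(\max_gn_g>\ell)+N\ell N^{-\ell/2}.$$

It remains to bound the counts $n_g$ under $\mathbb P_h$. A flag at step $h$ can be raised only if the action has the same index $j$ as the key of its group. These indices are independent of the observed history, so the expected number of raised flags is at most $K/J_h\le2KG_h/N$. By Markov's inequality, this number exceeds $G_{h+1}$ with probability at most $2K/(NL)\le1/(4H)$.

The groups reached after successive raised flags are independent and uniform. By (4), some group occurs more than $\ell$ times among the first $G_{h+1}$ of them with probability at most $N^{-2}$. The distance is therefore at most $1/(4H)+2N^{-2}$.

**Step 5: summing.** Together with (6), this gives
$$\mathbb P_1(\mathcal E_1)\le N^{-2},\qquad \mathbb P_{h+1}(\mathcal E_{h+1})\le\mathbb P_h(\mathcal E_h)+\frac1{4H}+3N^{-2}.$$
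By (5), the probability of a hit is at most $\frac14+(3H+2)N^{-2}\le\frac12$. ∎

### C.2 Proof of Theorem 2

Lemma 6 gives the claims on $\mathcal I$.

Consider the policy that plays the key whenever its label is on the menu, and passes otherwise. It pays at most $H\tau=1/16$ in fees, and it obtains $\xi=1$ unless a correction occurs. Thus
$$V_1^\star\ge\tfrac12-\tfrac1{16}+\tfrac14(1-H\eta).$$
Scales never increase, and an empty menu stays empty. So a first action that is not a hit has $Q_1^\star\le\frac12+\frac14(\gamma+\eta)$, which is at least $1/8$ below $V_1^\star$.

Averaging over the keys and applying Lemma 7, we get $\mathbb ER_K\ge\frac K8\Pr[\text{no hit}]\ge K/16$. Some member of the family attains at least this average. ∎

### C.3 Proof of Theorem 1

**A signed code.** Let $d'=d-1$. We need unit vectors $u_{x,y}\in\mathbb R^{d'}$, indexed by $\Sigma^2$, with two properties:

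1. Distinct vectors have inner product at most $\gamma$ in absolute value.
2. For every $w$, fewer than $d'$ of them satisfy $\langle u_{x,y},w\rangle>\gamma\|w\|$.

Draw them independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$. Since $\ln q\le24\log^3N$, we have $d'\gamma^2\ge16\ln q$. By Hoeffding's inequality, property 1 fails with probability at most $2q^4e^{-d'\gamma^2/2}\le2q^{-4}$.

If property 2 fails, some $d'$ of the vectors have a sum of norm above $d'\gamma$. The coordinates $S$ of a fixed such sum are independent and 1-subgaussian, so $\mathbb Ee^{S^2/4}\le\sqrt2$. Property 2 thus fails with probability at most
$$q^{2d'}2^{d'/2}e^{-d'^2\gamma^2/4}\le(\sqrt2q^{-2})^{d'}.$$
Suitable vectors therefore exist.

**The family.** Take family (a) with $H=2$, so that $L=N$. Remove the fees and the corrections, and use the ball of radius 2 as every parameter set. At step 2, replace $v$ by $u$ in the features, and write $u_g^\star=u_{x_{2,g},y_{2,g}}$.

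An active pair at step 2 now earns the deterministic reward $\frac12+\frac\lambda4\langle u_{x,y},u_g^\star\rangle$, except that a non-hit with $\lambda=\gamma$ earns $\frac12$. All values lie in $[1/4,3/4]$.

**Bellman error.** At step 2, the parameters $(1,u_g^\star/4)$ have error at most $\gamma^2/4$.

For step 1, fix step-2 parameters $(a_g,w_g)$ of norm at most 2. The induced value of $(\lambda,g,D)$ is $a_g/2+\lambda F(g,D)$, where
$$F(g,D)=\max_{x\in D,\,y}\langle u_{x,y},w_g\rangle_+\le\|w_g\|,\qquad F(g,\emptyset)=0.$$
Put
$$\bar a=\mathbb Ea_{g'},\qquad \alpha=\mathbb EF(g',D_\varepsilon),\qquad \beta=\mathbb EF(g',D_\varepsilon\cup\{x_{2,g'}\}).$$
Property 2 gives $\alpha\le2(\gamma+d\varepsilon)\le4\gamma$.

The backup is $\bar a/2$ for an inactive pair, $\bar a/2+\beta$ for a hit, and $\bar a/2+c\beta+(\gamma-c)\alpha$ otherwise. The parameters $(\bar a,\ \beta\,\mathbf 1\{j=j_{1,1}\}v_{1,1}^\star)$ match it within $\gamma\alpha\le4\gamma^2$. Their norm is at most $\|\mathbb E(a_{g'},\|w_{g'}\|)\|\le2$. Hence $\mathcal I\le4\Gamma^{-2}$.

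**Regret.** Until the first hit, the observations are those of the simplified process $\mathbb P_2$ of family (a), apart from the known fees. The proof of Lemma 7 therefore bounds the probability of a hit by $1/2$ for $K\le N^2/16$.

Here $V_1^\star=3/4$, while every first action other than the key has value at most $\frac12+\frac\gamma4$. As before, some member has $\mathbb ER_K\ge K/16$. ∎

## D Regret upper bound

We prove Theorem 4 using two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). Let $\Lambda_n=I+\sum_{i\le n}\phi_i\phi_i^\top$, where the $\phi_i$ are predictable, and let the $\nu_i$ be conditionally centered and 2-subgaussian.

- With probability at least $1-\delta$, for all $n$, $\ \|\sum_{i\le n}\phi_i\nu_i\|^2_{\Lambda_n^{-1}}\le8\ln(\sqrt{\det\Lambda_n}/\delta)$.
- Always, $\ \sum_{i\le n}\min\{1,\|\phi_i\|^2_{\Lambda_{i-1}^{-1}}\}\le2\ln\det\Lambda_n$.

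In every region, $\ln\det\Lambda\le d\ln(1+4K)=O(d\iota)$.

**Confidence bounds.** Definition 1 and the nonexpansiveness of $\mathcal T_h$ give, by backward induction, parameters $\boldsymbol\theta_h^\star\in\mathcal B_h$ with $\|Q_h[\boldsymbol\theta_h^\star]-Q_h^\star\|_\infty\le H\mathcal I$.

Apply the first result in every step and region, with $\delta=1/(NHK)$ and
$$\nu_i=r_h^i+V_{h+1}^\star(s_{h+1}^i)-Q_h^\star(z_h^i).$$
Work on the resulting event, which has probability at least $1-1/K$. We claim that, for all $k$ and $h$,
$$Q_h^\star\le\overline Q_h^k\le Q_h^\star+2\Delta_h^k.\tag{7}$$
Since actions are greedy and $Q_h^\star\in[0,1]$, (7) implies
$$Q_h^\star(z_h^k)\le V_h^\star(s_h^k)\le U_h^k\le Q_h^\star(z_h^k)+e_h^k.\tag{8}$$

Suppose (8) holds before episode $k$. Each target in region $n$ then equals $\phi_h^{i\top}\theta_{h,n}^\star+\nu_i+\zeta_i$, with $|\zeta_i|\le H\mathcal I+e_{h+1}^i$. For every real vector $\zeta$ we have $\|\sum_i\phi_h^i\zeta_i\|_{\Lambda^{-1}}\le\|\zeta\|_2$. Consequently
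$$\|\widehat\theta-\theta_{h,n}^\star\|_\Lambda\le2\sqrt d+O(\sqrt{d\iota})+\|\zeta\|_2\le b.$$
This gives (7) for episode $k$ and completes the induction.

**Summing the widths.** Let $S_h=\sum_k(e_h^k)^2$. Since $b\ge1$,
$$(e_h^k)^2\le8H^2\mathcal I^2+8b^2\min\{1,\|\phi_h^k\|^2_{\Lambda^{-1}}\}.$$
The radius $b$ of each region is nondecreasing in $k$. The squares of the final radii sum to at most $3(C_0^2Nd\iota+KH^2\mathcal I^2+S_{h+1})$. Applying the second result in each region gives, for an absolute constant $C_1\ge1$,
$$S_h\le C_1d\iota\,(Nd\iota+KH^2\mathcal I^2+S_{h+1}).$$
As $S_{H+1}=0$, it follows that $S_h\le H(C_1d\iota)^H(Nd\iota+KH^2\mathcal I^2)$.

Finally, the performance difference identity, (8) and Cauchy–Schwarz give
$$\mathbb ER_K=\mathbb E\sum_{k,h}\big(V_h^\star(s_h^k)-Q_h^\star(z_h^k)\big)\le H+H\sqrt{KH(C_1d\iota)^H(Nd\iota+KH^2\mathcal I^2)},$$
where the first term accounts for the failure event. Enlarging the constant absorbs the powers of $H$ into $C^{H/2}$. ∎
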